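# The Exact Convergence Rate of the Approximating Sequence for the Entropy Rate of Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $H^{(n)}$ be the conditional entropy of one symbol of a stationary hidden Markov process given the previous $n$ symbols, and let $h$ be the entropy rate. For every model with finitely many states and symbols, we prove that $\rho=\lim(H^{(n)}-h)^{1/n}$ exists. No positivity, irreducibility or contraction is assumed. For rational parameters, $\rho$ can be computed to any prescribed accuracy, and either the error is eventually zero or it equals $\rho^n\exp(O(n^{1-\alpha}))$ for some $\alpha>0$. For binary outputs, the same statements hold for the distance between the upper and lower bounds of Chen, Li and Zhou.

**Key words** Hidden Markov process; entropy rate; convergence rate; upper and lower bounds; computability

## Introduction

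The entropy rate is the limit of lossless compression for a stationary source. Memoryless and Markov sources have a formula for it. For a hidden Markov source one has Blackwell's integral [1], and in practice one uses the decreasing sequence $H^{(n)}=H(Z_{n+1}\mid Z_1^n)$. Chen, Li and Zhou [2] begin from the difficulty that this sequence is known to converge, while its speed of convergence cannot be calculated. For a binary Markov chain observed through a binary symmetric channel, they enclose it between sequences $L^{(n)}$ and $U^{(n)}$. Under a contraction condition, they show that $U^{(n)}-L^{(n)}$ decays at least geometrically.

Geometric upper bounds on the error were also proved by Birch [3] under positivity assumptions, and by Travers [4] for path-mergeable models. Such bounds do not identify the true rate, which has been fitted numerically in examples [5]. Lyapunov exponents describe the loss of memory along typical observations [6], but the error is an average and can be dominated by rare words. In this paper we show that the true rate always exists, and that it can be calculated from rational parameters.

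**Theorem 1.** *Consider a stationary hidden Markov model with finitely many states and symbols. Let $\Delta_n$ be either $H^{(n)}-h$ or, if the output is binary, $U^{(n)}-L^{(n)}$.*

1. *The limit $\rho=\lim\Delta_n^{1/n}$ exists. It is zero only if $\Delta_n=0$ for all large $n$.*
2. *If the parameters are rational and $\rho>0$, then $\Delta_n=\rho^n\exp(O(n^{1-\alpha}))$, where $\alpha>0$ depends only on the number of states.*
3. *There is an algorithm which, given rational parameters and an accuracy, computes $\rho$ to that accuracy.*

We reduce the error to sums $\sum_u|f(u)|/g(u)$ over words, where $f$ and $g$ are coefficients of matrix products. The numerator has cancellations. When the model has zeros, the denominator can be far from multiplicative. The usual subadditive argument therefore does not apply. We prove instead that the growth attained at one large length can be reproduced near every other large length, whether longer or shorter.

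Two lines of work are closest to this argument. For sums of norms of matrix products, Feng [7] avoids cancellation by inserting short connecting words, and Morris [8] computes the growth rate for positive powers of the norm. For min-plus automata, Colcombet and Daviaud [9] use Simon's factorization theorem [10] to obtain approximations with a small linear error. Daviaud, Guillon and Merlet [11] apply this to the tropical joint spectral radius. We borrow both the connecting words and this use of Simon's theorem. The new step is to control a signed numerator, a nonnegative denominator and the number of words together.

## Basic concepts

A hidden Markov model with $m$ states and finite alphabet $\mathcal A$ consists of nonnegative $m\times m$ matrices $M_a$, $a\in\mathcal A$, whose sum is stochastic, and a stationary probability vector $\pi$ of that sum. For a word $w=a_1\cdots a_n$ put
$$M_w=M_{a_1}\cdots M_{a_n},\qquad P(w)=\pi M_w\mathbf 1,\qquad P_i(w)=(M_w\mathbf 1)_i .$$
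The output $Z$ has word probabilities $P$. Logarithms are natural. We write $a\asymp b$ when $a$ and $b$ agree up to positive constant factors.

Suppose that $\mathcal A=\{0,1\}$, and let $h_b$ be the binary entropy function. When $P_i(w)>0$, put $q_i(w)=P_i(w0)/P_i(w)$. As the initial distribution varies, the predicted probability of $0$ after $w$ fills the interval $I(w)=[\min_iq_i(w),\max_iq_i(w)]$. The bounds of [2], written for any number of states, are
$$L^{(n)}=\sum_{|w|=n}P(w)\min_{I(w)}h_b,\qquad U^{(n)}=\sum_{|w|=n}P(w)\max_{I(w)}h_b .$$
As in [2], stationarity and $I(aw)\subset I(w)$ show that $L^{(n)}$ is nondecreasing and $U^{(n)}$ is nonincreasing. They enclose both $H^{(n)}$ and $h$.

A *series* is a function $f(u)=\xi N_u\zeta$ on words, given by real square matrices $N_a$ and vectors $\xi,\zeta$. We call it a *nonnegative series* if all entries of these matrices and vectors are nonnegative. Direct sums and tensor products show that both classes are closed under pointwise addition and multiplication.

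A *ratio sum* is a finite sum of sequences
$$S_n=\sum_{|u|=n,\ g(u)>0}\frac{|f(u)|}{g(u)},\tag{1}$$
where $f$ is a series and $g$ is a nonnegative series. Its *data* are the entries of the matrices and vectors.

We use two classical theorems.

**Simon's theorem** [10]. Every nonempty finite sequence in a finite semigroup $\mathfrak B$ has a *factorization tree* of height at most $9|\mathfrak B|$. The leaves are the terms of the sequence, in order. Each inner node either has two children, or has children whose products all equal the same idempotent.

**Wedderburn's principal theorem** [12]. A finite-dimensional associative algebra over an algebraically closed field is the vector space direct sum of a nilpotent ideal and a subalgebra isomorphic to a direct sum of full matrix algebras. Either summand may be zero.

Below, $C$ denotes a constant that depends only on the data and may change from line to line.

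## The exact convergence rate of the approximating sequence and its bounds

We first express the errors as sums over words.

**Lemma 1.** *Let $J_n$ be $H^{(n)}-H^{(n+1)}$ or, for binary output, $U^{(n)}-L^{(n)}$. There is a ratio sum with*
$$C^{-1}S_n\le J_n\le CnS_n\qquad(n\ge1).$$
*Its denominators have dimension at most $2m^3$. If the model is rational, its data are rational and computable from the model.*

*Proof.* By stationarity, $H^{(n)}-H^{(n+1)}$ is the conditional mutual information of $Z_0$ and $Z_{n+1}$ given $Z_1^n$. It therefore equals
$$\sum_{a,w,b}\Big(p\log\frac pq-p+q\Big),\qquad p=P(awb),\quad q=\frac{P(aw)P(wb)}{P(w)},$$
where $|w|=n$ and $P(w)>0$. For $x\ge0$,
$$x\log x-x+1\asymp(1+\log^+x)\frac{(x-1)^2}{x+1}.$$
If $p>0$, then $q\ge e^{-Cn}$, so $\log^+(p/q)\le Cn$. The first case follows from
$$\frac{(p-q)^2}{p+q}=\frac{\big(P(awb)P(w)-P(aw)P(wb)\big)^2}{P(w)\big(P(awb)P(w)+P(aw)P(wb)\big)},\tag{2}$$
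whose numerator is a series in $w$ and whose denominator is a nonnegative series.

For the second case put $y=(1-2q)^2$. Then
$$h_b(q)=\log2-\sum_{k\ge1}\frac{y^k}{2k(2k-1)}.$$
Thus $-dh_b/dy$ is increasing and lies between $1/2$ and $C(1-\log(1-y))$. Let $[y_0,y_1]$ be the range of $y$ on $I(w)$. Either $y_0=1$ or $1-y_0\ge e^{-Cn}$. Hence the oscillation of $h_b$ on $I(w)$ lies between $(y_1-y_0)/2$ and $Cn(y_1-y_0)$.

Whether or not $I(w)$ contains $1/2$, we have $y_1-y_0\asymp|I(w)|\max_k|1-2q_k(w)|$. We may therefore take
$$S_n=\sum_{i,j,k}\sum_{|w|=n}P(w)\,|q_i(w)-q_j(w)|\,|1-2q_k(w)|,\tag{3}$$
omitting undefined terms. This is a ratio sum with denominators $P_iP_jP_k$. ∎

The main work is the following theorem.

**Theorem 2.** *Let $S_n$ be a ratio sum. Either $S_n=0$ for all large $n$, or $\theta=\limsup n^{-1}\log S_n$ is finite and there are $\delta_n\to0$ such that, for all $n\ge n_0$,*
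$$S_n\le e^{n(\theta+\delta_n)},\qquad \sum_{n\le j\le(1+\delta_n)n}S_j\ge e^{n(\theta-\delta_n)}.\tag{4}$$
*For rational data the alternative is decidable and $\theta$ is computable to any accuracy. In that case one can take $\delta_n=Cn^{-\alpha}$, with $C,n_0$ computable and $\alpha>0$ depending only on the dimensions of the denominators.*

It suffices to treat one sum (1), since for several sums we take the largest $\theta$. Write $f(u)=\xi N_u\zeta$, of dimension $D$, and $g(u)=\mu G_u\nu$, of dimension $d$.

### Types and bases

The *type* $\tau(u)$ of a nonempty word is the Boolean matrix recording the positive entries of $G_u$. The types form a finite semigroup, whose factorization trees can be taken of height at most $\Lambda=9\cdot2^{d^2}$.

Let $e$ be an idempotent type, and write $i\to j$ when $e(i,j)=1$. This relation is transitive. A *class* of $e$ is a maximal nonempty set $c$ such that $i\to j$ for all $i,j\in c$. A step $i\to j$ is *internal* if its ends lie in one class. We use three facts.

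- A chain $i_0\to i_1\to\cdots$ has at most $d$ steps that are not internal, since after such a step no earlier state can recur.
- A chain whose ends lie in one class stays in that class.
- If $i\to j$, then $i\to c\to j$ for some class $c$, since $e=e^{d+2}$.

For each type $\tau$, let $V_\tau$ be the complex span of $\{N_u:\tau(u)=\tau\}$. Then $V_\tau V_{\tau'}\subset V_{\tau\tau'}$. Fix finitely many words of type $\tau$ whose matrices form a basis of $V_\tau$, and call them *connectors*.

We also choose a second basis of each $V_\tau$; the phrase *basis element* always refers to this one. If $e$ is idempotent, then $V_e$ is an algebra. By Wedderburn's theorem we can take the *matrix units* of its full matrix algebras, together with a basis of a complementary nilpotent ideal $\mathcal R_e$. Since these are $D\times D$ matrices, $\mathcal R_e^D=0$. For other types take any basis. Write
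$$N_u=\sum_b\langle u,b\rangle\, b$$
in the basis of $V_{\tau(u)}$. Then $|\langle u,b\rangle|\le e^{C|u|}$. The positive entries of $G_u$ lie between $e^{-C|u|}$ and $e^{C|u|}$.

For rational data, make these choices over $\overline{\mathbb Q}$. They can be computed. The spans of words of length at most $k$ stabilize as soon as none of them grows with $k$, and a Wedderburn basis can then be found by exhaustive search. Moreover,
$$|\langle u,b\rangle|\ge e^{-C|u|},\qquad|\xi b_1\cdots b_k\zeta|\ge e^{-Ck}\tag{5}$$
whenever the left sides are nonzero. Indeed, after clearing denominators, each is an algebraic integer in a fixed number field. Its conjugates are at most exponentially large, and its norm has modulus at least one. All constants in the proof of Theorem 2 are computable for rational data.

### A decomposition of sequences

Fix an integer $K\ge K_0$, where $K_0\ge9$ is a sufficiently large constant. Constants $C$ do not depend on $K$. Put
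$$R=(2K^2)^\Lambda,\qquad W=KR,\qquad R'=2\big((d+2)KR\big)^\Lambda+1 .$$

**Lemma 2.** *Let a sequence of types have a factorization tree of height at most $j\le\Lambda$. Give its terms nonnegative masses with total $t$. The sequence can be cut into at most $(2K^2)^j$ intervals, each a single term or a "run", and the runs can be grouped into "families", so that the following hold.*

*(a) Each family has an idempotent $e$. Its runs are concatenations of "blocks". Each block consists of $K$ consecutive intervals, called "cells", each with product $e$ and a tree of height at most $j-1$. The interval between consecutive runs of the family has product $e$.*

*(b) The first and last cells of all blocks have total mass at most $2jt/K$.*

*(c) The sum, over families, of the largest mass of a run in the family is at most $jt/K$.*

*Proof.* Use induction on $j$. A leaf is a single term. If the root has two children, combine their decompositions.

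Otherwise all children have the same idempotent product $e$. Choose a residue $r$ modulo $K$ such that the children with index congruent to $r$ or $r+1$ have total mass at most $2t/K$. Cut after each child with index congruent to $r$. All resulting groups, except possibly the first and last, have exactly $K$ children.

Mark the first group, the last group and, for $1\le i<K$, the first group at which the cumulative mass reaches $it/K$. Declare the unmarked groups to be blocks, with their children as cells. They form at most $K$ runs, each of mass at most $t/K$. These runs are one family.

Apply induction to the at most $K(K+1)$ children in marked groups. The mass bounds add. The number of intervals is at most $K+K(K+1)(2K^2)^{j-1}\le(2K^2)^j$. ∎

### Patterns

An *atom* consists of an idempotent type $e$, a matrix unit $b$ of $V_e$, an integer $t\in[K,W]$, and an integer $\lambda_c$ for each class $c$ of $e$. Its set $Y$ consists of the words $y$ such that
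$$\tau(y)=e,\quad|y|=t,\quad\langle y,b\rangle\ne0,\quad\Big\lceil\log\max_{i,j\in c}G_y(i,j)\Big\rceil=\lambda_c\ \text{ for all }c .$$
We require $Y\neq\emptyset$. Define
$$\omega=\log\sum_{y\in Y}|\langle y,b\rangle|,\qquad T(i,j)=\max\{\lambda_c:i\to c\to j\}\quad\text{for }i\to j .$$
Then $|T(i,j)|\le Ct$, and $T(i,j)=\lambda_c$ for $i,j\in c$.

A *pattern* is a finite sequence of terms $s=1,\dots,k$. Each term has a type $\tau_s$ and a basis element $b_s$ of $V_{\tau_s}$. It is either an atom with this type and basis element, carrying a real multiplicity $x_s\ge0$, or it is *passive*. For passive terms we set $x_s,t_s,\omega_s,T_s$ equal to zero.

A *path* is a sequence of states with $\tau_s(i_{s-1},i_s)=1$ for all $s$. Its *cost* is $\sum_sx_sT_s(i_{s-1},i_s)$. It is *accepting* if $\mu(i_0)\nu(i_k)>0$. A pattern is *admissible* if it has an accepting path and $\xi b_1\cdots b_k\zeta\ne0$. Its length and value are
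$$\ell=\sum_sx_st_s,\qquad \operatorname{val}=\sum_sx_s\omega_s-\max_{\text{accepting paths}}\text{cost}.$$
Both are homogeneous of degree one in the multiplicities.

We now pass from words to a pattern, shorten the pattern, and pass back to words of a different length.

**Lemma 3.** *If $n\ge W$ and $S_n>0$, there is an admissible pattern with*
$$(1-C/K)n\le\ell\le n,\qquad\operatorname{val}\ge\log S_n-Cn\frac{\log K}{K}.$$

*Proof.* Let $|u|=n$ and $g(u)>0$. Cut $u$ into windows of length $W$, the last possibly shorter. Apply Lemma 2 in each window, with unit masses. This writes $u=y_1\cdots y_k$, where each $y_s$ is a single letter or a block. There are at most $R\lceil n/W\rceil\le2n/K$ single letters. Blocks have lengths in $[K,W]$, so $k\le3n/K$. Expanding in the bases gives
$$|f(u)|\le e^{Cn/K}\sum_{(b_s):\ \xi b_1\cdots b_k\zeta\ne0}\ \prod_s|\langle y_s,b_s\rangle| .\tag{6}$$

Each nonzero summand defines an admissible pattern. If $y_s$ is a block and $b_s$ is a matrix unit, take the atom with unit $b_s$ that contains $y_s$, with multiplicity one. Make every other term passive.

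In a family with idempotent $e$, the product of the basis elements between two consecutive runs lies in $V_e$. Since $\mathcal R_e$ is an ideal and $\mathcal R_e^D=0$, fewer than $D$ blocks of the family can be passive. By Lemma 2(c), the words at passive terms have total length at most $Cn/K$. This proves the bound on $\ell$.

We claim that every accepting path satisfies
$$\log g(u)\ge\text{cost}-Cn/K.\tag{7}$$
Start from $g(u)\ge\mu(i_0)\nu(i_k)\prod_sG_{y_s}(i_{s-1},i_s)$. In each family, at most $d$ blocks are crossed by a step that is not internal. These blocks and the passive terms have total length at most $Cn/K$, so they cause an error of at most $Cn/K$.

Write any other block as $y=y'y''y'''$, where $y'$ and $y'''$ are its first and last cells. For $i,j$ in a class $c$,
$$G_y(i,j)=\sum_{i',j'\in c}G_{y'}(i,i')\,G_{y''}(i',j')\,G_{y'''}(j',j),$$
and all factors are positive. Any two entries of $G_y$ in $c\times c$ therefore have ratio at most $e^{C(|y'|+|y'''|)}$. Hence $\log G_y(i,j)\ge\lambda_c-C(|y'|+|y'''|)$. Summing with Lemma 2(b) proves (7).

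Describe each summand of (6) by its pattern and the lengths $|y_s|$. The number of compositions of $n$ into at most $3n/K$ parts is at most $e^{Cn\log K/K}$. Given the lengths, the number of patterns is at most
$$\prod_sC|y_s|^d\le C^k(n/k)^{dk}\le e^{Cn\log K/K}.$$
For a fixed description, the sum over $u$ of $\prod_s|\langle y_s,b_s\rangle|$ is at most $\exp(\sum_s\omega_s+Cn/K)$. By (6) and (7), $S_n\le e^{Cn\log K/K}\max e^{\operatorname{val}}$, where the maximum is over the patterns obtained. ∎

**Lemma 4.** *An admissible pattern of length $\ell$ can be replaced by an admissible pattern with the same length and at most $R'$ terms, while its value decreases by at most $C\ell/K$.*

*Proof.* Give term $s$ the mass $x_st_s$. We first prove the following claim by induction on $j\le\Lambda$.

> If a sequence of terms has total mass $\ell$ and a tree of height at most $j$, its multiplicities can be changed so that at most $((d+2)KR)^j$ are nonzero, the sums $\sum x_st_s$ and $\sum x_s\omega_s$ are preserved, and the maximal cost between any two prescribed end states increases by at most $Cj\ell/K$.

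For $j=0$ there is nothing to do. For $j\geq1$ apply Lemma 2. For a block $B$, let $\Phi_B(i,i')$ be the maximal cost of crossing $B$ from $i$ to $i'$. For each class $c$ of its idempotent, let $\phi_c(B)$ be the maximum of $\Phi_B$ on $c\times c$. The end states can be changed within $c$ by rerouting only in the first and last cells. Hence
$$\Phi_B(i,i')\ge\phi_c(B)-C\cdot(\text{mass of these two cells}),\qquad i,i'\in c.\tag{8}$$

Associate with $B$ the vector
$$v(B)=\Big(\sum_{s\in B}x_st_s,\ \sum_{s\in B}x_s\omega_s,\ (\phi_c(B))_c\Big),$$
which has at most $d+2$ coordinates. In each run, Carathéodory's theorem for cones gives numbers $\gamma_B\ge0$, at most $d+2$ of them nonzero, with $\sum\gamma_Bv(B)=\sum v(B)$. Multiply all multiplicities in $B$ by $\gamma_B$. This preserves the mass of each run and the sum $\sum x_s\omega_s$.

Take any path with the new multiplicities. Compare it with a path for the old multiplicities that has the same states at the ends of all blocks and single terms, and is optimal inside each block. In each family, at most $d$ runs fail to have both end states in one class. By Lemma 2(c), the costs on these runs differ by at most $C\ell/K$ in total.

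On any other run, all states at block ends lie in one class $c$. The new cost on that run is at most
$$\sum_B\gamma_B\phi_c(B)=\sum_B\phi_c(B).$$
By (8) and Lemma 2(b), the total new cost exceeds the total old cost by at most $C\ell/K$.

The surviving cells and the single terms number at most $(d+2)KR$. Apply the induction hypothesis inside each surviving cell. Their masses total at most $\ell$, and the errors add. This proves the claim.

Apply the claim with $j=\Lambda$. Then merge each maximal interval of terms with multiplicity zero into one passive term, whose type $\tau$ is the product of their types. This preserves the maximal accepting cost. The product of their basis elements lies in $V_\tau$. By linearity, it can be replaced by one basis element of $V_\tau$ without making $\xi b_1\cdots b_k\zeta$ vanish. Doing this one interval at a time leaves an admissible pattern with at most $R'$ terms. ∎

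Choose $Q\ge W$ such that every nonzero $\langle y,b\rangle$ with $|y|\le W$, and every nonzero $\xi b_1\cdots b_k\zeta$ with $k\le R'$, has modulus at least $e^{-Q}$. This is possible because there are finitely many such numbers. Put
$$n_K=(KR'Q)^2 .$$
For rational data, (5) allows $Q=C(W+R')$. Then $n_K\le CK^\gamma$, where $\gamma$ depends only on $d$.

**Lemma 5.** *Let an admissible pattern have at most $R'$ terms and length $\ell>0$. For every $n\ge n_K$,*
$$\frac1n\log\sum_{n\le j\le(1+C/K)n}S_j\ge\frac{\operatorname{val}}{\ell}-\frac CK .$$

*Proof.* Rescale the multiplicities so that $\ell=n$, and regard terms with multiplicity zero as passive. The choice of $n_K$ gives
$$R'(Q+\log n)\le2n/K.\tag{9}$$
For each atom put $k_s=\lceil x_s\rceil$. Since $t_s\ge K$, we have $\sum k_s\le2n/K$.

Consider one atom, with type $e$ and matrix unit $b$. Let $b^*$ be the transposed matrix unit and $p=bb^*$. Then $p^2=p$, $pb=b$ and $b^*p=b^*$. For $y\in Y$,
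$$pN_yb^*=\langle y,b\rangle(p+r_y),\qquad r_y\in p\mathcal R_ep,\quad\|r_y\|\le e^{CQ}.$$
Choose any $y_1,\dots,y_k\in Y$, with $k=k_s$, and write $\prod_l(p+r_{y_l})=p+r$. Only products of fewer than $D$ elements of $\mathcal R_e$ survive, so $\|r\|\le e^{C(Q+\log n)}$. Put
$$z=\Big(p+\sum_{l=1}^{D-1}(-r)^l\Big)b\in V_e .$$
Then $(p+r)z=b$ and $\|z\|\le e^{C(Q+\log n)}$. We obtain the exact identity
$$\Big(\prod_{l=1}^k\langle y_l,b\rangle\Big)b=p\,N_{y_1}\,b^*\,N_{y_2}\,b^*\cdots b^*\,N_{y_k}\,(b^*z).\tag{10}$$

Let $\mathbf y=(y_{s,l})$ be such a choice of words for all atoms. Substitute (10) into $\xi b_1b_2\cdots\zeta$. Expand every $p$, $b^*$ and $b^*z$, and the basis element of every passive term, as a linear combination of connector matrices of the corresponding type. A choice $\mathbf c$ of connectors produces a word $u(\mathbf c,\mathbf y)$.

There are at most $Cn/K$ connector positions, hence at most $e^{Cn/K}$ choices of $\mathbf c$. By (9), each coefficient in the expansion has modulus at most $e^{Cn/K}$. Admissibility and the definition of $Q$ now give
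$$\sum_{\mathbf c}|f(u(\mathbf c,\mathbf y))|\ge e^{-Cn/K}\prod_{s,l}|\langle y_{s,l},b_s\rangle| .\tag{11}$$
Each of these words has length in $[n,(1+C/K)n]$. The part coming from term $s$ has type $\tau_s$, so $g(u(\mathbf c,\mathbf y))>0$.

To bound $g$ from above, expand it over the states at the ends of all connectors and all words $y_{s,l}$. There are at most $e^{Cn/K}$ state sequences, and each connector contributes a factor at most $C$. Suppose the part belonging to atom $s$ starts in state $i$ and ends in state $i'$. All but at most $d$ of its words $y_{s,l}$ are crossed inside some class $c$ with $i\to c\to i'$. Each such word contributes at most $e^{\lambda_c}\le e^{T_s(i,i')}$. Each remaining word contributes at most $e^{T_s(i,i')+CW}$. Since $|k_s-x_s|\le1$ and $|T_s|\le CW$, (9) yields
$$\log g(u(\mathbf c,\mathbf y))\le\max_{\text{accepting paths}}\text{cost}+Cn/K.\tag{12}$$

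Finally sum (11) over $\mathbf y$. The products on the right sum to $\exp(\sum k_s\omega_s)$, and $\sum k_s\omega_s\ge\sum x_s\omega_s-R'Q$. For fixed $\mathbf c$ the map $\mathbf y\mapsto u(\mathbf c,\mathbf y)$ is injective, so each word is counted at most $e^{Cn/K}$ times. Together with (12), this gives a total of at least $\exp(\operatorname{val}-Cn/K)$. ∎

### Existence and computation of the rate

*Proof of Theorem 2.* Let $n,n'\ge n_K$ and $S_n>0$, and put $\sigma=n^{-1}\log S_n$. Lemmas 3, 4 and 5 give
$$\frac1{n'}\log\sum_{n'\le j\le(1+C/K)n'}S_j\ \ge\ \sigma-\frac{C(|\sigma|+\log K)}{K}.\tag{13}$$
No relation between $n$ and $n'$ is required.

We always have $S_n\le e^{Cn}$. If $S_n>0$ for some $n\ge n_{K_0}$, then (13), with $n'\to\infty$, shows that $\theta$ is finite. Taking $n'=n_{K_0}$ shows that this case can be recognized from finitely many values of $S_j$. In the other case $S_n=0$ for all $n\ge n_{K_0}$.

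Assume $\theta$ is finite, and allow $C$ to depend on a bound for $|\theta|$. For rational data such a bound is computable, because a nonzero $S_n$ is at least $e^{-Cn}$.

First let $n\to\infty$ in (13) along a sequence with $\sigma\to\theta$. The left side is then at least $\theta-C\log K/K$ for every $n'\ge n_K$. Next fix $n\ge n_K$ with $\sigma>\theta$ and let $n'\to\infty$. The upper limit of the left side is at most $\theta+C/K$, so $\sigma\le\theta+C\log K/K$.

Letting $K$ grow slowly with the length proves (4). For rational data we can take $K=\lfloor(n/C)^{1/\gamma}\rfloor$, which allows $\delta_n=Cn^{-\alpha}$ with $\alpha=1/(2\gamma)$. Both inequalities in (4) then give
$$\Big|\theta-\frac1n\log\sum_{n\le j\le(1+\delta_n)n}S_j\Big|\le Cn^{-\alpha}$$
beyond a computable length. The sum is a computable rational number and $C$ is computable. Hence $\theta$ can be computed to any accuracy. ∎

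*Proof of Theorem 1.* Take the ratio sum from Lemma 1. If it is eventually zero, so is $\Delta_n$, and $\rho=0$. Otherwise $\theta$ is finite, and $\theta\le0$ because $J_n$ is bounded. We show that $\rho=e^\theta$.

For $\Delta_n=H^{(n)}-h$ we have
$$C^{-1}\sum_{j\ge n}S_j\le\Delta_n\le C\sum_{j\ge n}jS_j .$$
The lower bound in (4) gives $\Delta_n\ge C^{-1}e^{n(\theta-\delta_n)}$. If $\theta=0$, the bound $\Delta_n\le\log|\mathcal A|$ suffices from above. If $\theta<0$, summing the upper bound in (4) gives $\Delta_n\le e^{n\theta+o(n)}$. For rational data the error term is $O(n^{1-\alpha})$, since $(n+i)^{1-\alpha}\le n^{1-\alpha}+i^{1-\alpha}$.

For $\Delta_n=U^{(n)}-L^{(n)}$, monotonicity and Lemma 1 give
$$C^{-1}\sup_{j\ge n}S_j\le\Delta_n\le CnS_n ,$$
and (4) gives the same conclusions. In both cases the algorithm is that of Theorem 2. ∎

The last argument applies to any nonincreasing sequence within polynomial factors of a ratio sum. One example is the gap $H^{(n)}-H(Z_{n+1}\mid Z_1^n,X_0)$ between Birch's bounds, where $X_0$ is the initial hidden state. For this, replace the letter $a$ in (2) by the state $X_0$. Another is the Bayes error $\frac12\sum_w\min(P(w),P'(w))$ for distinguishing two finite hidden Markov models, since $\min(P,P')\asymp PP'/(P+P')$. Theorem 1 therefore holds for both.

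The nonnegative entries in the denominator are essential for computability; positive values of $g$ would not suffice. Given integer matrices $A_a$ with $|\mathcal A|\ge2$, take $f=1$ and
$$g(u)=1+|\mathcal A|^{|u|}\sum_{i,j}A_u(i,j)^2 .$$
If no product $A_u$ vanishes, then $\theta\le0$. If one vanishes, then $\theta=\log|\mathcal A|$. Deciding whether some product vanishes is impossible [13].

### The binary two-state process

For the model of [2], the two rates have a simple form and a direct proof. Let the transition probabilities and the noise satisfy $0<\pi_{01},\pi_{10},\varepsilon<1/2$. Put
$$\kappa=(1-\pi_{01}-\pi_{10})\,\varepsilon(1-\varepsilon),\qquad\beta_s=\lim_{n\to\infty}\Big(\sum_{|w|=n}P(w)^{-s}\Big)^{1/n}.$$

**Proposition.** *For these parameters, $H^{(n)}-h\asymp(\kappa^2\beta_3)^n$ and $U^{(n)}-L^{(n)}\asymp(\kappa\beta_1)^n$.*

*Proof.* The matrices $M_0$ and $M_1$ are the transition matrix multiplied on the right by $\operatorname{diag}(1-\varepsilon,\varepsilon)$ and $\operatorname{diag}(\varepsilon,1-\varepsilon)$. They are positive and have determinant $\kappa$. Thus $P_i(w)\asymp P(w)$ and $P(uv)\asymp P(u)P(v)$. By subadditivity and superadditivity, $\beta_s$ exists and $\sum_{|w|=n}P(w)^{-s}\asymp\beta_s^n$. All predictions lie in $[\varepsilon,1-\varepsilon]$, so the factor $n$ in Lemma 1 can be omitted.

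The expression squared in (2) equals
$$\det\begin{pmatrix}\pi M_a\\ \pi\end{pmatrix}\,\kappa^n\,\det(M_b\mathbf 1,\mathbf 1),$$
and both outer determinants are nonzero. Hence $H^{(n)}-H^{(n+1)}\asymp(\kappa^2\beta_3)^n$. These differences are summable, so $\kappa^2\beta_3<1$, and the first assertion follows.

Likewise $|I(w)|\asymp\kappa^n/P(w)^2$, so (3) gives the upper bound in the second assertion. The intervals $I(0^k)$ and $I(1^k)$ shrink to the predictions made from the left Perron vectors of $M_0$ and $M_1$. These vectors differ because $\varepsilon\ne1/2$, and their predictions differ because $M_0\mathbf 1$ is not constant. So some word $v$ has $1/2\notin I(v)$. Restricting (3) to words ending in $v$ gives the lower bound. ∎

## Conclusion

For every stationary hidden Markov model with finitely many states and symbols, the approximating sequence has an exact exponential rate $\rho=\lim(H^{(n)}-h)^{1/n}$. The rate is zero only when the sequence reaches $h$ after finitely many steps, that is, when the output is a Markov process of finite order. For rational parameters the rate is computable, and outside the finite-order case
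$$H^{(n)}-h=\rho^n\exp\big(O(n^{1-\alpha})\big).$$
For binary outputs, $U^{(n)}-L^{(n)}$ also has an exact rate, with the same computability and error term.

The proof neither uses nor establishes $\rho<1$; for $H^{(n)}-h$, that inequality is known under the conditions of [3] and [4]. Whenever it holds for a rational model, the algorithm certifies it. The value of $\alpha$ obtained here is very small, so the algorithm is not practical. Finding the best error term and the complexity of computing $\rho$ are natural next questions.
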